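# Converse Theorems for the Nyquist Stability Vector Method for Reset Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyquist Stability Vector (NSV) test of Dastjerdi, Astolfi and HosseinNia certifies a reset control system from a planar curve. This paper determines how much that curve can certify. Consider a stable base linear system and a stable element with one reset state (GFORE or SOSRE), with any reset coefficient $|\gamma|<1$. If the test fails, then an exponentially unstable loop, with another plant and shaping filter of unrestricted order, has the same normalized NSV to any prescribed relative accuracy. If a dwell time is known, more can be certified, and the exact criterion is found. Without a shaping filter, a converse holds for the NSV phase of GFORE loops that strictly violate the test, for $\gamma$ near $-1$. With two reset states (GSORE), every loop of relative degree at least four shares the data used by the second order test, to any accuracy, with an unstable loop that has a shaping filter. That test therefore does not imply stability.

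## 1 Introduction

Reset controllers go back to Clegg [6] and are used in precision motion systems to obtain less phase lag than linear filters allow [1]. Common elements are the generalized first and second order reset elements (GFORE and GSORE) and the second order single state reset element (SOSRE). A shaping filter is often placed before the signal that triggers the resets.

Stability of these systems has been studied with piecewise quadratic Lyapunov functions [12], conditions on the reset intervals [2], circle-like criteria [14] and scaled relative graphs [11]. For zero-crossing resets the standard tool is the $H_\beta$ condition of Beker, Hollot, Chait and Han [3]. Dastjerdi, Astolfi and HosseinNia [7, 8] turned it into an angle condition on the Nyquist Stability Vector (NSV), which is computed from frequency response data. They also proposed a test for the GSORE. Hosseini and HosseinNia [10] extended the NSV test to parallel architectures.

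The $H_\beta$ condition is necessary for the existence of a quadratic Lyapunov function [3]. This does not exclude that another argument could draw a stronger conclusion from the same data. To exclude it, unstable systems have to be constructed. In this paper such a construction is given, for loops with a stable base linear system.

- For GFORE and SOSRE, the NSV condition is the best test based on the normalized NSV known to any positive relative accuracy. This holds for each $\gamma\in(-1,1)$ (Theorem 2). The region accepted by the test cannot be enlarged around a boundary point at any positive frequency (Corollary 2).
- If a dwell time is known, the test can be improved. The best test on the same data is determined (Theorem 1).
- For a GFORE without shaping filter, a strict violation of the test is reproduced, in NSV phase, by an unstable loop without shaping filter, provided $\gamma$ is near $-1$ (Theorem 3).
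- For every pair of reset coefficients in $(-1,1)$, the GSORE test of [8] accepts unstable loops with a shaping filter (Theorem 4 and Section 5.2).

The unstable loops are obtained by adding narrow resonances, and their order is not bounded. The results do not exclude tests that use a parametric model, or tests whose accepted region is not comparable with that of the NSV test.

Several tools are borrowed. Resets are treated as impulses, as in [4]. The equations for periodic motion follow Tsypkin's treatment of relay systems [13]. The resonances are rational versions of the nearly real peak functions of uniform algebra theory; see [5].

Section 2 gives the setting and the main lemma. Sections 3 and 4 treat one and two reset states. Section 5 contains examples, and Section 6 concludes.

## 2 Preliminaries

The single-input single-output architecture of [8] is used. The reset element is
$$\dot x_r=A_rx_r+B_ru_1,\qquad u_r=C_rx_r,\qquad x_r(t^+)=A_\rho x_r(t)\ \text{ if } e_r(t)=0. \tag{1}$$
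Solutions are left-continuous and jump at most once per instant. As in [8], a zero of $e_r$ counts as a reset only if $(I-A_\rho)x_r\ne0$.

When the external input $w$ is zero, $u_1=-Pu_r$ and $e_r=C_su_1$. Here $P\neq0$ is the strictly proper product of the plant and the linear controllers, and the shaping filter $C_s$ is proper and stable. The corner frequency is scaled to one. The GFORE has $A_r=-1$, $B_r=C_r=1$ and $A_\rho=\gamma$. The second order elements have
$$A_r=\begin{bmatrix}-2\xi&-1\\1&0\end{bmatrix},\qquad B_r=\begin{bmatrix}1\\0\end{bmatrix},\qquad C_r=\begin{bmatrix}0&1\end{bmatrix},\qquad \xi>0,$$
with $A_\rho=\operatorname{diag}(\gamma,1)$ for the SOSRE and $A_\rho=\operatorname{diag}(\gamma_1,\gamma_2)$ for the GSORE. Throughout, $\gamma,\gamma_1,\gamma_2\in(-1,1)$.

A *loop* is a pair $(P,C_s)$ of minimally realized real rational functions for which the state matrix $\bar A$ of the base linear system is Hurwitz. Its state is $x$. Loops that are compared have the same reset element, including $A_\rho$.

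**Definition 1.** A loop is *$\tau$-stable* if there are $C,\sigma>0$ such that
$$|x(t)|\le C\big(e^{-\sigma t}|x(0)|+\sup|w|\big)$$
for every solution whose resets are at least $\tau$ apart. These solutions may ignore zeros of $e_r$, as under time regularization.

A *growing orbit* is a non-zero solution of (1), with $w=0$ and no zero ignored, such that $x(t+h)=-e^{\sigma h}x(t)$ for some $h,\sigma>0$ and $e_r$ has finitely many zeros in $[0,h]$.

A growing orbit remains a solution under time regularization with a sufficiently small dwell time.

Let $C_R=C_r(sI-A_r)^{-1}B_r$, and put
$$L=PC_R,\quad S=\frac1{1+L},\quad T=1-S,\quad R=C_sT,\quad F=(sI-A_r)^{-1}B_r .$$
Let $b=C_r(sI-A_r)^{-1}/C_R$. Thus $b=1$ for the GFORE and $b=[1,\ s+2\xi]$ otherwise. A jump is an impulse added to $\dot x_r$. The closed-loop transfer functions from this input to $x_r$ and to $e_r$ are
$$X=(sI-A_r)^{-1}-FTb\qquad\text{and}\qquad -Rb. \tag{2}$$
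Both $Tb$ and $Rb$ are $O(s^{-2})$.

If a state with coefficient $\gamma$ jumps by $a$, the reset law says that the mean of its values before and after the jump is $-ca$, where
$$c=\frac{1+\gamma}{2(1-\gamma)}>0 .$$
The constants $c_1,c_2$ are defined likewise from $\gamma_1,\gamma_2$. For one reset state, $c_1=c$.

A *train* $a$ is a finite family of jumps $a_i$ of the reset states at instants $t_1<\dots<t_N$. Zero jumps are allowed. Write
$$\hat a(\omega)=\sum_i a_ie^{-j\omega t_i},\qquad \|a\|^2=\sum_i|a_i|^2 .$$
Given $h>0$, let $\omega_k=k\pi/h$. **The index $k$ always runs over odd integers**, and sums over $k$ are symmetric.

*Increments* are complex numbers $\Delta T_k,\Delta R_k$, conjugate at $\pm k$, of which only finitely many are non-zero. They define
$$\begin{aligned}\bar x(t)&=\frac1h\sum_k\big[X-\Delta T_k\,Fb\big](j\omega_k)\,\hat a(\omega_k)e^{j\omega_kt},\\ z(t)&=\frac1h\sum_k\big[(R+\Delta R_k)b\big](j\omega_k)\,\hat a(\omega_k)e^{j\omega_kt}.\end{aligned} \tag{3}$$
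These are the responses of $x_r$ and $-e_r$ to the impulses $(-1)^pa_i$ at $t_i+ph$, $p\in\mathbb Z$, when $T$ and $R$ are changed by the increments. At a jump, $\bar x$ takes the mean value. The function $z$ is continuous, and analytic on each closed interval between consecutive impulses. The *orbit equations* are
$$z(t_i)=0,\qquad \bar x_\nu(t_i)+c_\nu a_{i,\nu}=0\quad\text{for all } i\text{ and all reset states }\nu. \tag{4}$$

A *weight* is a non-zero stable proper real rational function $Z$ with no pole at a pole or zero of $L$. The pair $(a,h)$ is *admissible* if the $t_i$ are distinct modulo $h$ and
$$(TSZb)(j\omega_k)\,\hat a(\omega_k)\neq0\quad\text{for all }k.$$

**Lemma 1.** *Let $(a,h)$ be admissible.*

*(a) The left sides of (4) are affine in the increments. The linear part is onto, even if finitely many harmonics are excluded.*

*(b) Suppose that the increments satisfy (4), that $z$ vanishes only at the points $t_i+ph$, and that its one-sided derivatives there are non-zero. Then for every $\delta>0$ there is a loop $(\tilde P,\tilde C_s)$ with a growing orbit whose jumps are $(-1)^pe^{\sigma(t_i+ph)}a_i$ at $t_i+ph$, and*
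$$\big|(\tilde T-T,\tilde R-R)(j\omega)-\theta(\omega)(\Delta T_k,\Delta R_k)\big|\le\delta|Z(j\omega)|\quad\text{for all }\omega. \tag{5}$$
*Here $\omega_k$ is the harmonic nearest to $\omega$, $\theta(\omega)\in[0,1]$, and $\theta(\omega)=0$ unless $|\omega-\omega_k|<\delta$. The factor $\tilde P/P$ is stable and minimum phase, equals $1$ at infinity, and cancels no pole or zero of $L$. If $C_s=1$ and $\Delta R_k=\Delta T_k$ for all $k$, one can take $\tilde C_s=1$.*

**Proof.** See Appendix A. ∎

## 3 Reset control systems with one reset state

In this section the element is a GFORE or a SOSRE, and jumps are scalars. The transfer function from an impulse to the reset state is $M=X_{11}=F_1S$, with $F_1=C_R$ or $F_1=sC_R$ respectively. Put
$$V=(R,M),\qquad n(\omega)=(n_\chi,n_\Upsilon)=\operatorname{Re}V(j\omega).$$
The *normalized NSV* $n$ is the NSV of [8] divided by $|1+L|^2$, so it has the same phase. The *NSV condition* is
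$$\beta n_\chi(\omega)+n_\Upsilon(\omega)\ge\delta_0|n(\omega)|\quad\text{for all }\omega,\ \text{for some }\beta\in\mathbb R,\ \delta_0>0. \tag{6}$$
This is the angle condition of Types I and II in [8, Section 3], with the extreme phases read as an infimum and a supremum.

**Definition 2.** An *$\varepsilon$-twin* of a loop is a loop with $|\tilde n(\omega)-n(\omega)|\le\varepsilon|n(\omega)|$ for all $\omega$.

Let $g$ be the impulse response of $V$. Then $g(0^+)=(0,1)$, $n=O(\omega^{-2})$ and
$$\frac1{2\pi}\int n(\omega)e^{j\omega t}\,d\omega=\tfrac12g(|t|). \tag{7}$$
In particular $n_\Upsilon\not\equiv0$. Fix a weight with $|Z(j\omega)|\le|n(\omega)|$. For example, divide a small multiple of the numerator of $M(s)+M(-s)$ by a high power of a suitable $s+s_0$. For a non-zero train, all but countably many $h$ are admissible.

Since $F_1(j\omega_k)\ne0$, increments can be specified by
$$\Delta V_k=\big(\Delta R_k,\,-F_1(j\omega_k)\Delta T_k\big).$$
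Since $\delta$ is chosen after the increments, (5) can also be used with $V$ in place of $(T,R)$.

The next lemma reduces the $2N$ orbit equations to two equations that involve only real parts.

**Lemma 2.** *Let $(a,h)$ be admissible. Let the jumps be non-zero, and let the differences $t_i-t_l$, $i>l$, be distinct and less than $h/2$. Suppose that*
$$\frac1h\sum_k\big(n(\omega_k)+\operatorname{Re}\Delta V_k\big)|\hat a(\omega_k)|^2+(0,c)\|a\|^2=0. \tag{8}$$
*Then, for every $\delta>0$, the hypotheses of Lemma 1(b) can be met by*

- *changing finitely many $\operatorname{Im}\Delta V_k$ with $|k|\ge3$;*
- *changing finitely many $\Delta V_k$ further, each by at most $\delta|n(\omega_k)|$;*
- *adding finitely many instants with zero jump.*

**Proof.** See Appendix B. ∎

### 3.1 Known dwell time

For a train $a$ define
$$v(a)=\frac1{2\pi}\int n|\hat a|^2\,d\omega+(0,c)\|a\|^2,\qquad E(a)=\frac1{2\pi}\int|n||\hat a|^2\,d\omega .$$
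Let $d_\tau$ be the infimum of $|v(a)|$ over trains with $\|a\|=1$ and gaps $t_{i+1}-t_i\ge\tau$.

**Proposition 1.** *If a train with gaps at least $\tau$ satisfies $|v(a)|<\varepsilon E(a)$, then some $\varepsilon$-twin has a growing orbit whose resets are more than $\tau$ apart.*

**Proof.** By continuity, the jumps may be taken non-zero, the gaps greater than $\tau$ and the differences distinct. Take a large admissible $h$. Replacing $\frac1{2\pi}\int$ by $\frac1h\sum_k$ gives Riemann sums for $v(a)$ and $E(a)$. Let $v_h$ be the first, and let $E_h$ be a finite symmetric part of the second such that $|v_h|<\varepsilon E_h$.

On the harmonics of that part, put $\Delta V_k=-|n(\omega_k)|v_h/E_h$. Then (8) holds and $|\Delta V_k|<\varepsilon|n(\omega_k)|$. Apply Lemma 2 and then Lemma 1, each with sufficiently small $\delta$. ∎

**Theorem 1.** *Fix $\tau>0$.*

1. *If $d_\tau>0$, then for some $\varepsilon>0$ every $\varepsilon$-twin is $\tau$-stable.*
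2. *If $d_\tau=0$, then for every $\varepsilon>0$ some $\varepsilon$-twin has a growing orbit whose resets are more than $\tau$ apart.*

**Proof.** Part 2 follows from Proposition 1, because $E(a)\ge c-|v(a)|$ when $\|a\|=1$. Part 1 is proved in two steps.

*Step 1: the loop is $\tau$-stable.* By (7) and $c+\frac12=\frac1{1-\gamma}$,
$$v(a)=\sum_{l<i}g(t_i-t_l)a_ia_l+\Big(0,\frac{\|a\|^2}{1-\gamma}\Big).$$
Consider a solution with jumps $a_i$ at instants $t_i$ at least $\tau$ apart. Let $f=(e_r^0,-x_{r,1}^0)$ be computed from the base linear solution with the same initial state and input. The reset conditions read
$$\sum_{l<i}g(t_i-t_l)a_l+\Big(0,\frac{a_i}{1-\gamma}\Big)=f(t_i).$$
Multiply by $e^{2\sigma t_i}a_i$, sum over $i\le N$, and put $a_i'=e^{\sigma t_i}a_i$. The left side differs from $v(a')$ by at most
$$\|a'\|^2\sum_{p\ge1}\ \sup_{t\ge p\tau}(e^{\sigma t}-1)|g(t)| .$$
Choose $\sigma>0$ below the decay rate of $\bar A$, and so small that this sum is at most $d_\tau/2$. The Cauchy–Schwarz inequality and the separation of the $t_i$ give
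$$\tfrac12d_\tau\|a'\|\le\Big(\sum_{i\le N}e^{2\sigma t_i}|f(t_i)|^2\Big)^{1/2}\le C\big(|x(0)|+e^{\sigma t_N}\sup|w|\big).$$
Hence $|a_N|\le C'(e^{-\sigma t_N}|x(0)|+\sup|w|)$ for every $N$. Variation of constants gives the required bound on $x(t)$.

*Step 2: twins.* Since $|n|\le C/(1+\omega^2)$,
$$E(a)\le C\sum_{i,l}e^{-|t_i-t_l|}|a_ia_l|\le C_\tau\|a\|^2 .$$
An $\varepsilon$-twin satisfies $|\tilde v(a)-v(a)|\le\varepsilon E(a)$. Thus $\tilde d_\tau>0$ for small $\varepsilon$, and Step 1 applies to it. ∎

**Corollary 1.** *A loop is $\tau$-stable if, for some $\beta\in\mathbb R$ and $\vartheta<1$,*
$$\beta n_\chi(\omega)+n_\Upsilon(\omega)\ge-\vartheta c\tau\Big(\frac{\sin(\omega\tau/2)}{\omega\tau/2}\Big)^2\quad\text{for all }\omega .$$

**Proof.** The argument is the usual one for the large sieve [9]. The inverse Fourier transform of the right side is $-\vartheta c\max(1-|t|/\tau,0)$, which vanishes at $t_i-t_l$ for $i\neq l$. Hence $(\beta,1)\cdot v(a)\ge(1-\vartheta)c\|a\|^2$, and $d_\tau>0$. ∎

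### 3.2 Unknown dwell time

The test of [8] uses neither the value of $\gamma$ nor that of the dwell time. If the dwell time is unknown, knowing $\gamma$ does not help.

**Theorem 2.** *For a GFORE or SOSRE with any fixed $\gamma\in(-1,1)$, the following are equivalent.*

1. *The NSV condition (6) holds.*
2. *For some $\varepsilon>0$, every $\varepsilon$-twin is $\tau$-stable for every $\tau>0$.*
3. *For some $\varepsilon>0$, no $\varepsilon$-twin has a growing orbit.*

**Proof.** If (6) holds and $\varepsilon\le\delta_0/\sqrt{1+\beta^2}$, every $\varepsilon$-twin satisfies Corollary 1 with $\vartheta=0$. Thus 1 implies 2; this is essentially the sufficiency result of [8]. Clearly 2 implies 3. Suppose now that (6) fails, and fix $\varepsilon>0$.

*Step 1.* The origin lies in the closed convex hull of the unit vectors $n/|n|$. Otherwise, separation would give $(\beta,\rho)\cdot n\ge\delta_0|n|$ with $\delta_0>0$. By (7), $\int n\,d\omega=(0,\pi)$, so $\rho>0$ and (6) would hold.

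Hence there is an even integrable $\psi\ge0$, concentrated near finitely many frequencies, with
$$\Big|\int n\psi\,d\omega\Big|<\varepsilon\int|n|\psi\,d\omega .$$
By Plancherel's theorem and density, one may take $\psi=|\hat f|^2$ with $f$ real, smooth and compactly supported.

*Step 2.* Take jumps $a_i=\eta f(i\eta)$ at the instants $i\eta$. As $\eta\to0$, $\hat a\to\hat f$ pointwise and boundedly, while $\|a\|^2=O(\eta)$. By dominated convergence, $|v(a)|<\varepsilon E(a)$ for small $\eta$. Proposition 1 gives an $\varepsilon$-twin with a growing orbit. ∎

For fixed $\beta$, the NSV test accepts the half-space $\ell(V)>0$, where $\ell(V)=(\beta,1)\cdot\operatorname{Re}V$. Even a test that sees the complex value of $V$ cannot add a neighbourhood of one boundary point.

**Corollary 2.** *Let a loop satisfy (6). Let $\omega_*>0$ with $n(\omega_*)\ne0$, let $V_*\in\mathbb C^2$ with $\ell(V_*)=0$, and let $\mathcal U$ be an open neighbourhood of $(\omega_*,V_*)$. Then some loop with a growing orbit satisfies (6), with the same $\beta$ and some $\delta_0>0$, at every $\omega\ge0$ for which $(\omega,\tilde V(j\omega))\notin\mathcal U$.*

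**Proof.** Extend the segment from $V(j\omega_*)$ to $V_*$ slightly, within $\mathcal U$, to a point $V'$. Then $\ell(V')<0$.

Take a train with $\|a\|=1$ that consists of $N$ equal jumps in a very short interval, with distinct differences. Take an admissible $h$ close to $\pi/\omega_*$. Then $|\hat a(\omega_1)|^2\ge N/2$, so for large $N$
$$\tfrac2h\ell(V')|\hat a(\omega_1)|^2+c<0. \tag{9}$$

Move $V(j\omega_1)$ to $V'$. Move $n(\omega_k)$ to $\lambda n(\omega_k)$ for $5\le|k|\le K$. For small $\lambda>0$ and large $K$, the harmonics $|k|\ge5$ contribute arbitrarily little to (8). Solve (8) for the value at $k=\pm3$. By (9), that value has $\ell>0$.

All the segments traversed in (5) for $k>0$ now lie in the open set $\{\ell>0\}\cup\mathcal U$. Lemmas 2 and 1 give the claim, by compactness near the moved harmonics and by the relative error bound elsewhere. ∎

### 3.3 Loops without a shaping filter

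The preceding constructions change $C_s$. For the phase plot, which is all that (6) uses, this can be avoided when $\gamma$ is near $-1$.

**Theorem 3.** *Consider a GFORE loop with $C_s=1$ whose NSV lies in no closed half-plane bounded by a line through the origin. There is $\gamma_0\in(-1,1)$ with the following property. For all $\gamma\in(-1,\gamma_0)$ and $\varepsilon>0$, some loop with $\tilde C_s=1$ has a growing orbit with equally spaced resets, and its NSV phase is within $\varepsilon$ of the given one wherever the latter is defined.*

**Proof.** *Step 1: the increments.* Use one unit jump at $t_1=0$. Finitely many values of $n$ positively span the plane, and so do nearby values. Fix an admissible $h$ and a finite symmetric set $\mathcal F$ such that the $n(\omega_k)$, $k\in\mathcal F$, positively span the plane.

For $\lambda_k=\lambda_{-k}>0$ put
$$\Delta T_k=\Delta R_k=(\lambda_k-1)\big(T(j\omega_k)+1/(j\omega_k)\big).$$
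Since $-(T+1/s)/(s+1)=M-1/s$, one has $\operatorname{Re}\Delta V_k=(\lambda_k-1)n(\omega_k)$. The orbit equations become
$$\frac1h\sum_k\lambda_kn(\omega_k)=(0,-c). \tag{10}$$

Take $\lambda_k=1-r^{|k|}\mathbf 1_{|k|\le K}+\alpha_k$, with $0<r<1$ and $\alpha_k$ supported on $\mathcal F$. For $r$ near $1$ and large $K$, the terms of (10) that do not involve $\alpha_k$ have a sum of norm at most $c$. Thus (10) has a solution with $0\le\alpha_k\le Cc$, where $C$ depends only on the loop, $h$ and $\mathcal F$.

*Step 2: the zeros.* Let $z_0$ be the function $z$ for zero increments. It is Lipschitz. The series $\frac1h\sum_ke^{j\omega_kt}/(j\omega_k)$ is a square wave of height $\frac12$, and the factors $r^{|k|}$ form Poisson means. Therefore
$$z(t)=-\frac1\pi\arctan\frac{2r\sin(\pi t/h)}{1-r^2}+z_1(t),$$
where $z_1$ is the sum of three terms:

- the difference between $z_0$ and its Poisson mean;
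- a polynomial on $\mathcal F$ with coefficients $O(c)$;
- a truncation error, which tends to zero in $C^1$ as $K\to\infty$.

Choose $\gamma_0$ so that the second term is at most $1/10$ for $\gamma<\gamma_0$. For $r$ near $1$ and then $K$ large, $|z_1|\le1/5$ and the Lipschitz constant of $z_1$ is bounded independently of $r$. By (10), $z_1(0)=z_1(h)=0$.

Now $\frac1\pi\arctan u\ge\frac14\min(u,1)$ for $u\ge0$. Hence, for $r$ near $1$, $z<0$ on $(0,h)$, with non-zero derivatives at both ends.

*Step 3: realization.* Lemma 1 gives a loop with $\tilde C_s=1$ and a growing orbit. By (5),
$$\tilde n=\big(1+\theta(\lambda_k-1)\big)n+O(\delta)|n| .$$
The scalar factor is at least $\min_k\lambda_k>0$, so the phases agree within $\varepsilon$ for small $\delta$. ∎

## 4 Reset control systems with two reset states

For the GSORE let $\varrho=\varrho^T>0$ and $\beta\in\mathbb R^2$, and put $H=\varrho X+\beta Rb$. This is the transfer matrix from the impulses to $\varrho x_r-\beta e_r$. The *real-part test* asks for $\varrho$ and $\beta$ such that the closed-loop realization of $H$ is minimal, $A_\rho^T\varrho A_\rho<\varrho$, and
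$$\operatorname{Re}\big(H(j\omega)+H(j\omega)^T\big)\ge\frac{\delta_0}{1+\omega^2}I\quad\text{for all }\omega,\ \text{for some }\delta_0>0. \tag{11}$$
Real parts are taken entry by entry.

Types III–V of [8, Section 4.1] are derived as a parametrization of these requirements, and the test is taken here in the form used in that derivation. (The printed functions $G_1,G_2$ contain the reciprocals of the ratios derived there.)

Strict positive realness concerns the Hermitian matrix $H+H^*$, which also contains $\operatorname{Im}(H_{12}-H_{21})$. This term is absent from (11). The next theorem shows that no margin in (11) compensates for it.

**Theorem 4.** *Let $\gamma_1,\gamma_2\in(-1,1)$, and consider any GSORE loop for which $LC_s$ has relative degree at least four. For every $\varepsilon>0$ there is a loop with a growing orbit such that*
$$\big|\operatorname{Re}(\tilde X-X)(j\omega)\big|+\big|((\tilde R-R)b)(j\omega)\big|\le\frac{\varepsilon}{1+\omega^2}\quad\text{for all }\omega. \tag{12}$$
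*If the given loop passes the real-part test, the unstable loop can be chosen to pass it too.*

**Proof.** Use a weight $Z=(s+s_0)^{-4}$. Take three jumps $a_i=(p_i,hq_i)^T$ at $t_i=(i-1)\eta h$, with $h$ and $\eta<1/4$ small. Put
$$\Sigma_{il}=\operatorname{sgn}(i-l),\qquad \Lambda_\nu=c_\nu I+\tfrac12\Sigma,\qquad \mathbf 1=(1,1,1)^T .$$

*Step 1: an auxiliary system.* With zero increments, the response to alternating unit impulses at $h\mathbb Z$ is, for $0<t<h$, the $x_r$ block of $e^{\bar At}(I+e^{\bar Ah})^{-1}$. This block equals $\frac12I+\frac12(t-h/2)A_r+O(h^2)$. Hence
$$\bar x(t_i)=\sum_l\Big(\tfrac12\Sigma_{il}I-\tfrac h4A_r+O(h^2+\eta h)\Big)a_l .$$
Add a term $\mu\Sigma q$ to the three orbit equations for the first state. Divide those for the second state by $h$. As $(h,\eta)\to0$, the resulting linear system tends to
$$\Lambda_1p+\mu\Sigma q=0,\qquad \Lambda_2q=\tfrac14\mathbf 1\mathbf 1^Tp. \tag{13}$$
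Its determinant is
$$\det\Lambda_1\det\Lambda_2\,\Big(1+\tfrac\mu4\mathbf 1^T\Lambda_1^{-1}\Sigma\Lambda_2^{-1}\mathbf 1\Big).$$

The skew matrix $\Sigma$ has eigenvalues $0,\pm j\sqrt3$, and $\Sigma\mathbf 1\neq0$. The real part of $\lambda/((c_1+\lambda/2)(c_2+\lambda/2))$ is positive at $\lambda=\pm j\sqrt3$. So the coefficient of $\mu$ is non-zero, and the determinant has a simple real root $\mu_0$.

At this root the kernel is one-dimensional, with $\mathbf 1^Tp\ne0$. Subtracting consecutive rows of the second equation in (13) gives $q_{i+1}=\gamma_2q_i$. Normalize $q=(1,\gamma_2,\gamma_2^2)^T$. For small $h$ and $\eta$, the system before the limit has a solution near this one, for some $\mu$ near $\mu_0$. That solution defines the train.

*Step 2: admissibility.* With $\zeta=e^{-jk\pi\eta}$,
$$b(j\omega_k)\hat a(\omega_k)=\sum_ip_i\zeta^{i-1}+(jk\pi+2\xi h)\sum_iq_i\zeta^{i-1}.$$
The polynomial $1+\gamma_2\zeta+\gamma_2^2\zeta^2$ has no zero on the unit circle. So the expression is non-zero for $|k|\ge k_0$, with $k_0$ independent of small $h$ and $\eta$. For $|k|<k_0$ its real part tends to $\mathbf 1^Tp\neq0$. Thus $(a,h)$ is admissible for small $h$ and $\eta$.

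Since $Rb=O(s^{-3})$, one may also assume that $|(Rb)(j\omega_k)|\le\frac\varepsilon4(1+\omega_k^2)^{-1}$ for all $k$. Fix such $h$ and $\eta$.

*Step 3: producing the term $\mu\Sigma q$.* For $|k|\le K$ put
$$\Delta T_k=j\kappa_k,\qquad\kappa_k=\frac{2\mu}{\log K}\cdot\frac{\sin k\pi\eta+\sin2k\pi\eta}{|k|}.$$
One has $(Fb)(j\omega_k)=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]+O(1/k)$. Up to $O(1/\log K)$, the increments therefore leave $\bar x_2(t_i)$ unchanged and add to $\bar x_1(t_i)$ the quantity
$$2\sum_lq_l\sum_{k>0}\kappa_k\sin\big(k\pi\eta(i-l)\big).$$
For $m,m'\in\{1,2\}$, summation over odd $k$ gives
$$\sum_{0<k\le K}\frac{\sin(mk\pi\eta)\sin(m'k\pi\eta)}{k}=\tfrac14\mathbf 1_{m=m'}\log K+O(1).$$
So the added quantity tends to $\mu(\Sigma q)_i$, and the residuals of the state equations in (4) tend to zero. At the same time,
$$\big|\operatorname{Re}\big(\Delta T_k\,(Fb)(j\omega_k)\big)\big|=O\big(k^{-2}/\log K\big).$$

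*Step 4: the trigger.* The function $z_*(t)=\prod_{i=1}^3\sin(\pi(t-t_i)/h)$ contains only the harmonics $\pm1,\pm3$. It has simple zeros exactly at the points $t_i+ph$.

Put $\Delta R_k=-R(j\omega_k)$ for $|k|\le K$, and add terms at $|k|\le3$ that contribute $\lambda z_*$ to $z$. Fix $\lambda>0$ so small that
$$|\Delta R_k\,b(j\omega_k)|\le\frac{\varepsilon}{3(1+\omega_k^2)} .$$
As $K\to\infty$, $z\to\lambda z_*$ in $C^1$.

All residuals in (4) now tend to zero. By Lemma 1(a), they are removed by further increments, on a fixed finite set of harmonics, that tend to zero. For large $K$, Lemma 1(b) applies. The bounds above and (5) give (12) with $\varepsilon/2$ in place of $\varepsilon$.

*Step 5: minimality.* For small $\varepsilon$, (11) follows from (12), and it persists under small changes of $\beta$.

Replace $\tilde C_s(s)$ by $\tilde C_s((1+\alpha)s)$, with $\alpha$ small, so that no pole of the filter is a zero of $\tilde P$. In the notation of Appendix A, the equations $z(t_i)=0$ remain affine and onto in the coefficients of $\Psi$. They are restored by a small change of these coefficients, which does not move the poles. The growing orbit and (12) persist. The cascade of $\tilde P$ and the filter is now controllable, hence so is the closed loop.

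An unobservable eigenvector of the closed loop has $\varrho x_r=\beta e_r$. If $e_r=0$, then $x_r=0$ and $u_1=u_r=0$, so the eigenvector vanishes by minimality of the two blocks. If $e_r\neq0$, then $x_{r,1}=s\,x_{r,2}$, where $s$ is the eigenvalue, and this confines $\beta$ to one of finitely many lines. A small change of $\beta$ avoids them. ∎

**Remark 1.** When $C_s\ne1$, [8] assumes uniformly separated resets, and it secures this property in its examples by time regularization. A sufficiently short regularization does not affect the growing orbit, so this assumption does not rescue the test. Replacing the left side of (11) by $H+H^*$ restores the $H_\beta$ condition.

## 5 Illustrative Examples

### 5.1 A reset control system with GFORE

Let $P=-2.1s/(s+1)^2$ and $C_s=1$. The characteristic polynomial $s^3+3s^2+0.9s+1$ is Hurwitz. With $u=\omega^2$,
$$n(\omega)=\frac{\big(2.1u(u-0.9),\ u^2-2.2u+1\big)}{(1-3u)^2+u(0.9-u)^2}.$$
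The NSV points straight up at $u=0$ and straight down at $u=0.9$, and $n_\chi$ takes both signs. Hence (6) fails. By Theorem 2, the loop has arbitrarily close unstable twins for every $\gamma$. Theorem 3 also applies.

On the other hand, $n_\Upsilon>0$ for $|\omega|\ge1.25$. Moreover $n_\Upsilon>-0.1$ everywhere, because
$$u^2-2.2u+1+0.1(1-3u)^2=1.9u^2-2.8u+1.1>0 .$$
For $\gamma=0.5$, Corollary 1 holds with $\tau=0.1$, $\beta=0$ and $\vartheta=0.7$. A dwell time of $0.1$ thus makes the loop and all sufficiently close twins stable.

### 5.2 A reset control system with GSORE

Fix $\xi>0$ and $\gamma_1,\gamma_2\in(-1,1)$. Take $\beta=0$ and
$$\varrho=\begin{bmatrix}1&\rho\\\rho&1+2\xi\rho\end{bmatrix},\qquad\text{so that}\qquad Q=-\varrho A_r-A_r^T\varrho=\operatorname{diag}(4\xi-2\rho,\,2\rho).$$
For small $\rho>0$ one has $Q>0$ and $A_\rho^T\varrho A_\rho<\varrho$. With $X_0=(j\omega I-A_r)^{-1}$,
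$$\varrho X_0+X_0^*\varrho=X_0^*QX_0 .$$
Hence (11) holds for $P=k_p/(s+1)^2$ and $C_s=1$ when $k_p>0$ is small. Theorem 4 turns this loop into an exponentially unstable loop that still passes the real-part test.

## 6 Conclusion

For GFORE and SOSRE loops with shaping filters, the NSV condition extracts everything that the normalized NSV, known to finite accuracy, can certify. A known dwell time permits an improvement, whose exact extent is given by Theorem 1. For GSORE loops of relative degree at least four, the real parts used in (11) cannot certify stability at finite accuracy.

Three questions are not settled here: the best phase test for $C_s=1$ at a prescribed $\gamma$, the validity of the real-part test when $C_s=1$, and the corresponding results for Clegg integrators.

## Appendix A. Proof of Lemma 1

The following fact is used in both appendices.

**(E)** *If the $t_i$ are distinct modulo $h$ and $\sum_i\alpha_ie^{j\omega_kt_i}\to0$ as $k\to\infty$, then all $\alpha_i$ vanish.*

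Indeed, the mean over odd $k$ of the squared modulus of this sum is $\sum_i|\alpha_i|^2$.

*Step 1: part (a).* Suppose that a functional $\sum_i(\alpha_i^T\bar x(t_i)+\alpha_i'z(t_i))$ is unaffected by the increments at all large $k$. By admissibility, for these $k$,
$$\sum_i\alpha_i'e^{j\omega_kt_i}=0,\qquad\sum_i\alpha_i^TF(j\omega_k)e^{j\omega_kt_i}=0 .$$
Expand $F=\sum_{l\ge0}A_r^lB_rs^{-l-1}$ and apply (E) to successive orders. This gives $\alpha_i'=0$ and $\alpha_i^TA_r^lB_r=0$ for all $l$. By controllability, $\alpha_i=0$.

Under the constraint $\Delta R_k=\Delta T_k$, the same argument applies to the difference of the two sums. For the last assertion of the lemma, this constraint is kept in all the following steps.

*Step 2: general position.* Choose a finite symmetric set $\mathcal F$ that contains the support of the increments, together with two disjoint symmetric sets on each of which the linear part is onto. On the affine space of solutions of (4) supported in $\mathcal F$, each $\Delta T_k$ then ranges over all of $\mathbb C$.

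After an arbitrarily small change within this space, no $\Delta T_k$ with $k\in\mathcal F$ is a real multiple of $T(j\omega_k)$ or $S(j\omega_k)$. The segments $T(j\omega_k)+[0,1]\Delta T_k$ then avoid $0$ and $1$. The hypothesis on the zeros of $z$ is preserved. All estimates below are uniform over a small neighbourhood of these increments.

*Step 3: rational interpolation.* For an integer $m\ge1$ let
$$\phi(s)=\frac1m\sum_{l=1}^m\frac1{1+2^{m+l}s}.$$
Then $\phi(0)=1$, and for $\operatorname{Re}s\ge0$,
$$0\le\operatorname{Re}\phi\le1,\qquad|\operatorname{Im}\phi|\le4/m,\qquad|\phi(s)|\le2^{-m}/|s|. \tag{14}$$
The middle bound follows by summing $|\operatorname{Im}(1+\zeta)^{-1}|\le\min(|\zeta|,1/|\zeta|)$ over a dyadic sequence.

Define the stable real rational function
$$\Phi(s)=Z(s)\sum_{k\in\mathcal F}\frac{\Delta T_k}{(TSZ)(j\omega_k)}\,\phi(s-j\omega_k),$$
and define $\Psi$ in the same way from the $\Delta R_k$. Put
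$$\tilde P=P\,\frac{1+S\Phi}{1-T\Phi},\qquad\tilde C_s=\frac{C_s+S\Psi}{1+S\Phi}.$$
Since $S+T=1$,
$$\tilde T=T+TS\Phi,\qquad\tilde R=R+TS\Psi .$$
Both are affine in the increments. If $C_s=1$ and $\Psi=\Phi$, then $\tilde C_s=1$.

Let $m\to\infty$, and work in the closed right half-plane. Outside the half-discs $|s-j\omega_k|\le1/m$, $k\in\mathcal F$, both $\Phi/Z$ and $\Psi/Z$ tend uniformly to zero by (14). Inside the $k$th half-disc,
$$(\tilde T-T,\tilde R-R)=\operatorname{Re}\phi(s-j\omega_k)\,(\Delta T_k,\Delta R_k)+o(1).$$
This proves (5) for large $m$.

By Step 2, it also shows that $1+S\Phi=\tilde T/T$ and $1-T\Phi=(1-\tilde T)/S$ have no zeros in the closed right half-plane. Thus $\tilde P/P$ is stable and minimum phase, and $\tilde C_s$ is stable and proper. At every pole or zero of $L$ the factor $\tilde P/P$ tends to $1$, so it causes no cancellation. The functions
$$C_R,\qquad \tilde S=S(1-T\Phi),\qquad \tilde P\tilde S=PS(1+S\Phi)$$
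are stable. Hence the new base linear system is internally stable.

*Step 4: the growing orbit.* Drive the new base linear system, on the whole time axis, by the impulses $(-1)^pe^{\sigma(t_i+ph)}a_i$ at $t_i+ph$. The responses of $x_r$ and $-e_r$ have the form $e^{\sigma t}\bar x_{m,\sigma}$ and $e^{\sigma t}z_{m,\sigma}$. The functions $\bar x_{m,\sigma}$ and $z_{m,\sigma}$ change sign under a shift by $h$ and are affine in the increments.

For $\sigma=0$, (14) and $Tb=O(s^{-2})$ show that their Fourier coefficients differ from those in (3) by $O(2^{-m}|k|^{-3})$. Hence the differences tend to zero in $C^1$ as $m\to\infty$.

For fixed $m$, these functions are sums of shifted, exponentially decaying impulse responses. They therefore converge uniformly as $\sigma\downarrow0$, together with their one-sided derivatives.

Take $m$ large and then $\sigma>0$ small. By part (a), a small change of the increments makes $\bar x_{m,\sigma}$ and $z_{m,\sigma}$ satisfy (4) exactly. The function $z_{m,\sigma}$ is close to $z$, together with its one-sided derivatives, and vanishes at the $t_i$. It therefore has no zeros other than the points $t_i+ph$.

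The impulses are thus exactly the jumps prescribed by (1). The response is a non-zero solution with $x(t+h)=-e^{\sigma h}x(t)$. The small changes of the increments in Steps 2 and 4 are absorbed in $\delta$. ∎

## Appendix B. Proof of Lemma 2

Purely imaginary increments with $|k|\ge3$ add to $z$, or independently to $\bar x_1$, a function
$$\sum_l\mu(t-t_l)a_l ,$$
where $\mu$ is an arbitrary sine polynomial in these harmonics. By (E), $\mu$ can take arbitrary values at finitely many points $d$, provided that the numbers $\pm d$ are distinct modulo $h$.

In particular, $[\mu(t_i-t_l)]$ can be any skew-symmetric matrix. Its product with $a$ can then be any vector $y$ orthogonal to $a$: take the matrix $(ya^T-ay^T)/\|a\|^2$.

*Step 1: the prescribed zeros.* By (3) and (8),
$$\sum_ia_i\big(z(t_i),\ \bar x_1(t_i)+ca_i\big)=0 .$$
Both residual vectors are therefore orthogonal to $a$. Choose imaginary increments of $R$ that make $z(t_i)=0$ for all $i$.

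*Step 2: the other zeros.* By (E), real trigonometric polynomials in odd harmonics take arbitrary values and derivatives at finitely many points distinct modulo $h$. Three such polynomials, each vanishing at all $t_i$, are added to $z$ in turn. Each is scaled so that the increments of $R$ change as little as required.

1. The first makes the one-sided derivatives at the $t_i$ non-zero. By piecewise analyticity, $z$ then has finitely many zeros modulo $h$.
2. The second is non-zero at the remaining zeros. By Sard's theorem, a suitable small multiple leaves only simple zeros $s_1,\dots,s_{N'}$ apart from the $t_i$.
3. The third moves the $s_p$, which can be done independently by the implicit function theorem. It is chosen so that the numbers $\pm(s_p-t_l)$ and $\pm(t_i-t_l)$, $i>l$, are all distinct modulo $h$.

None of these changes affects $\bar x$.

*Step 3: the reset state.* Finally, choose imaginary increments of $M$. The values $\mu(t_i-t_l)$ are chosen to remove the residuals $\bar x_1(t_i)+ca_i$. The values $\mu(s_p-t_l)$ can be assigned independently, and since $a_1\ne0$ they can be chosen to give $\bar x_1(s_p)=0$ for all $p$. This does not affect $z$.

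After the $s_p$ are added to the train with zero jumps, the pair $(a,h)$ remains admissible and all hypotheses of Lemma 1(b) hold. ∎
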